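\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\def\R{\mathbb{R}}
\def\D{\mathrm{D}}
\def\M{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}
\begin{frontmatter}

\title{What Survives a Black Model: Feedback Invariants and\\
Generic Identifiability of Physical Parameters\\
near an Operating Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A black model added to a physical model may absorb part of the physics. We determine exactly which part, when states are hidden and the black model is an arbitrary smooth function acting on an unknown subset of the state equations. The system evolves in discrete time, has known order, and is excited near a rest point where its linearization is controllable and observable. For a generic discrepancy, we prove that no model reproducing the input-output map corrects fewer equations than the true one. The sparsest such models carry exactly those physics that are equivalent to the true physics under static feedback through the corrected equations. The identifiable physical quantities are therefore the feedback invariants. For generic linear physics we count these invariants in closed form, and many can remain when the wrong equations outnumber the sensors. Finally, given $N$ runs with output noise, a global minimizer of a sparsity-penalized multi-step cost over models with bounded derivatives is consistent up to feedback. If the system is analytic and the physics is polynomial along the input directions, the rate is $N^{-1/2+\varepsilon}$ for every $\varepsilon>0$. The criterion is worked out for the cascaded tanks model.
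\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Overview and motivations}
Models derived from physical laws are seldom exact. A common remedy is to keep the physical, or \textit{off-white}, model \cite{ljung2010}, add a black model for what it leaves out, and fit the two together. Donati et al.\ \cite{donati} do this with a multi-step cost. They ask the black model to be sparse, so that it corrects the physics without replacing it and the estimated parameters keep their meaning. Their error bound assumes local identifiability. Their sparsity analysis is carried out for a scalar state and a fixed dictionary, and reaches the multi-step case by linearizing at the estimate. This leaves open the question on which interpretability rests: \textit{once a flexible black model is present, which physical parameters do the data determine, and does the sparsest correction find them?}

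It is well known that a discrepancy can be confounded with physical parameters \cite{kennedy}. When all states are measured, the loss is easy to describe, since each equation can be examined separately. With hidden states, a change of coordinates can be paired with a change of the black model. The pair may alter the parameters of an equation that has no correction, or move the correction to another equation.

Earlier work falls into three groups. The first is structural identifiability of models with finitely many parameters \cite{bellman,ljungglad}, including its formulations through state transformations \cite{vajda} and symmetries \cite{borgqvist}. The second treats the model error as an unknown \textit{signal} and locates it by sparse system inversion \cite{kahl2019,kahl2021}. This requires at least as many sensors as wrong equations, and it does not use the fact that the error is a fixed function of the state and the input. The third treats the error as an unknown \textit{function}. Boyd and Chua \cite{boyd} showed that linear dynamics with one static nonlinearity are unique up to scaling, delay and loop transformations. Loman, Browning and Baker \cite{loman2026,loman2025} extended structural identifiability to unknown functions in differential equations, and showed how to assess it on given models, including partially observed ones. Wang \cite{wang} localizes a discrepancy when the regressors are measured. We are not aware of a necessary and sufficient criterion that covers nonlinear physics, hidden states and an unknown location of the discrepancy together.

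\subsection{Setting and contributions}
We consider a discrete-time system of known order $n$, with $m$ inputs and $p$ sensors. It is operated near a rest point where its linearization is controllable and observable. The physical model is smooth, and it is wrong in an unknown set of $s$ equations. The black model is any smooth function of the state and the input or, in a second setting with additive input, of the state alone. We measure sparsity by the number of corrected equations, so the results do not depend on a dictionary.

A black model acts as a state feedback through the equations that it corrects. It can therefore hide any change of the physics that such a feedback can undo. Our main result is that, for a generic discrepancy, it can hide nothing else. The contributions are the following.
\begin{enumerate}[i)]
\item \textit{Exact characterization} (Theorem~\ref{thm:main}). For a generic discrepancy, we describe all parameter values and correction locations that reproduce the input-output map near the rest point. The description involves only the physical model and the rest point, and it is global in the parameters. The sparsest exact models correct exactly $s$ equations.
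\item \textit{Number of surviving parameters} (Theorem~\ref{thm:linear}). For generic linear physics with $1\le s\le n-m$ and $p\le n$, we compute the number $\kappa$ of independent invariants. It is at least $(m+p)n-s(s+m)$. For almost every affine parametrization with fewer than $\kappa$ parameters, the invariants determine both the parameters and the wrong equations. With more than $\kappa$ parameters they do not.
\item \textit{Estimation} (Theorem~\ref{thm:rate}). With repeated runs and output noise, a global minimizer of a penalized multi-step cost, over models with bounded derivatives, recovers the physics up to feedback for a generic discrepancy. If the system is analytic and the physics is polynomial along the input directions, the rate is $N^{-1/2+\varepsilon}$, although the black model is infinite-dimensional.
\end{enumerate}

Two known ideas enter the proof: uniqueness of minimal realizations \cite{jakubczyk1980,vajda}, and genericity with respect to a finite-dimensional space of perturbations \cite{sauer}. The new step is a dimension count over the state-input pairs that lead to the same next state, which eliminates the unknown change of coordinates. In spirit, the result is related to the use of nonlinear feedback to restore closed-loop identifiability \cite{gustavsson}, and to the recovery of latent variables from sparse, sufficiently varied mechanisms \cite{lachapelle}.

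\subsection{Paper organization}
Section~\ref{sec:framework} defines the models, feedback equivalence and genericity. Section~\ref{sec:main} gives the characterization, and Section~\ref{sec:linear} specializes it to linear physics. Section~\ref{sec:rate} treats noisy data. Section~\ref{sec:examples} works out two examples and Section~\ref{sec:concl} concludes. The three theorems are proved in the Appendix.

\subsection{Notation}
We write $[a,b]$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the Euclidean or spectral norm. For $S\subseteq[1,n]$, the matrix $E_S$ consists of the columns of the identity indexed by $S$. The subscript $S$ selects entries of a vector or rows of a matrix. The Jacobian is $\D$, the derivative in $x_j$ is $\partial_j$, and the derivative along a vector $w$ is $\partial_w$. Smooth means $C^\infty$, and ``almost every'' refers to Lebesgue measure.

\section{System identification framework}\label{sec:framework}
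\subsection{System and augmented models}
The system is
\begin{equation}\label{eq:system}
\begin{aligned}
x_{k+1}&=F(x_k,u_k)\doteq f(x_k,u_k;\bar\theta)+E_S\Delta(x_k,u_k),\\
z_k&=h(x_k;\bar\theta),
\end{aligned}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $z\in\R^p$ and $\bar\theta\in\Theta\subseteq\R^{n_\theta}$. The functions $f$ and $h$ are known, and are jointly smooth in their arguments on open sets. The parameter $\bar\theta$, the set $S$ of wrong equations and the smooth discrepancy $\Delta=(\Delta_j)_{j\in S}$ are unknown. We put $s\doteq|S|$, $K\doteq[1,n]\setminus S$ and $\xi\doteq(x,u)$. Two settings are treated together.
\begin{itemize}
\item \textit{Setting I.} As in \cite{donati}, the discrepancy and the black model are functions of $(x,u)$.
\item \textit{Setting II.} Both are functions of $x$ only, and $f(x,u;\theta)=f_0(x;\theta)+B(\theta)u$.
\end{itemize}

\begin{assumption}[operating point]\label{ass:op}
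The system starts from a state $\bar x$ with $F(\bar x,\bar u)=\bar x$, where $\bar u$ is known. Its linearization $(A_*,B_*,C_*)$ at $\bar\xi\doteq(\bar x,\bar u)$ is controllable and observable.
\end{assumption}

A \textit{model} $\M=(\theta,S',\delta,\widehat x)$ consists of $\theta\in\Theta$, a set $S'\subseteq[1,n]$ with complement $K'$, a smooth black model $\delta$, and an initial state $\widehat x\in\R^n$. Its output function is $h(\cdot;\theta)$ and its state update is
\[
F_\M(x,u)\doteq f(x,u;\theta)+E_{S'}\delta(x,u).
\]
Like the system, it starts at rest: $F_\M(\widehat x,\bar u)=\widehat x$. Neither $\theta$ nor $\widehat x$ needs to be close to its true value. We fix the horizon $T=2n$. The multi-step maps from $(u_0,\dots,u_{T-1})$ to $(z_0,\dots,z_T)$ of the system and of the model are denoted by $Z$ and $Z_\M$.

\begin{definition}[feasible pairs]
A model is \emph{exact} if $Z_\M=Z$ on a neighborhood of the constant input $\bar u$. A pair $(\theta,S')$ is \emph{feasible} if it belongs to an exact model. It is \emph{maximally sparse} if it minimizes $|S'|$ among the feasible pairs.
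\end{definition}

\begin{problem}[surviving physics]\label{prob}
Determine the feasible and the maximally sparse pairs, and estimate the latter from noisy data.
\end{problem}

\subsection{Feedback equivalence}
\begin{definition}[feedback factor]\label{def:factor}
A pair $(\theta,S')$ is a \emph{feedback factor} of $(\bar\theta,S)$ if there are a local diffeomorphism $\Psi$ at $\bar x$ and a smooth map $\psi$ such that, near the operating point,
\begin{subequations}\label{eq:factor}
\begin{align}
\Psi_{K'}(x)&=\psi(x_K),\label{eq:fa}\\
\psi\big(f_K(x,u;\bar\theta)\big)&=f_{K'}(\Psi(x),u;\theta),\label{eq:fb}\\
h(x;\bar\theta)&=h(\Psi(x);\theta),\label{eq:fc}\\
\D\Psi(x)B(\bar\theta)&=B(\theta)\quad\text{(Setting II only)}.\label{eq:fd}
\end{align}
\end{subequations}
If also $|S'|=s$, the pair is \emph{feedback equivalent} to $(\bar\theta,S)$. The set of feedback equivalent pairs is denoted by $\cE$.
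\end{definition}

The discrepancy does not appear in \eqref{eq:factor}. To explain the name, replace $\Delta$ by a free control $d$. When $|S'|=s$, conditions \eqref{eq:fa} and \eqref{eq:fb} say that
\[
\Psi\big(f(x,u;\bar\theta)+E_Sd\big)=f(\Psi(x),u;\theta)+E_{S'}d'
\]
for a feedback $d'=d'(x,u,d)$ that is locally invertible in $d$. This is classical static feedback equivalence \cite{brunovsky,jakubczyk1990}, with the measured signals $u$ and $z$ left untransformed.

\subsection{Generic discrepancies}
Special discrepancies have additional ambiguities, as Section~\ref{sec:chain} shows. We exclude them by perturbing each wrong equation with a function of one variable.

Let $\cG$ be an $L$-dimensional space of real analytic functions on $\R$ in which every nonzero element has fewer than $L$ zeros, counted with multiplicity. Every Hermite interpolation problem with at most $L$ conditions is then solvable in $\cG$. One example is the polynomials of degree less than $L$. Another is the span of $L$ sigmoids $1/(1+e^{-t-b_l})$ with distinct biases, since a combination of these has a numerator of degree less than $L$ in $e^{-t}$. Put
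\[
\cG_0\doteq\{g\in\cG:\ g(0)=g'(0)=0\}.
\]
For $v\in\R^m$, define the \textit{input direction}
\[
w(v;\theta)\doteq
\begin{cases}(0,v)&\text{in Setting I},\\ (B(\theta)v,0)&\text{in Setting II}.\end{cases}
\]
Let $a$ be a linear form on $\R^{n+m}$, depending only on $x$ in Setting II. We call $a$ \textit{admissible} if $a(w(v;\bar\theta))\ne0$ for some $v$, and $a$ does not vanish identically on $\ker[A_*\ B_*]$. To first order, the variable $a(\xi)$ is then driven by the input and cannot be read off the next state.

Admissible forms always exist. Indeed, controllability gives $B_*\neq0$ and shows that the kernel has dimension $m$. Hence some input direction is nonzero, and some kernel vector has a nonzero state component. Almost every form is nonzero on both vectors.

\begin{definition}[generic discrepancy]\label{def:generic}
Take any smooth $\Delta^0$ for which Assumption~\ref{ass:op} holds, any admissible forms $a_j$, $j\in S$, and any space $\cG$ as above. Near $\bar\xi$, let
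\begin{equation}\label{eq:generic}
\Delta_j(\xi)=\Delta^0_j(\xi)+g_j\big(a_j(\xi-\bar\xi)\big),\qquad g_j\in\cG_0.
\end{equation}
A statement holds \emph{for generic $\Delta$} if, for every such choice with $L$ large enough, it holds for almost every $g=(g_j)_{j\in S}\in\cG_0^S$.
\end{definition}

The perturbation can be arbitrarily small, and it changes neither the operating point nor the linearization. It does not force $\Delta_j$ to depend on all variables: a function of a single admissible variable is allowed. For each $j\in S$, we fix $v_j$ such that $w_j\doteq w(v_j;\bar\theta)$ satisfies $a_j(w_j)\ne0$.

\section{Identifiability and maximum sparsity recovery}\label{sec:main}
\subsection{Two lemmas}
The first lemma is a local form of the uniqueness of minimal realizations. We include its proof because Section~\ref{sec:rate} needs a quantitative version.

\begin{lemma}[change of coordinates]\label{lem:real}
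Let Assumption~\ref{ass:op} hold and let $\M$ be exact. There is a local diffeomorphism $\Psi$, with $\Psi(\bar x)=\widehat x$, that satisfies \eqref{eq:fc} and, near $\bar\xi$,
\begin{equation}\label{eq:conj}
\Psi(F(x,u))=F_\M(\Psi(x),u).
\end{equation}
\end{lemma}
\noindent\textit{Proof.}\quad
By controllability, there is an affine family of input sequences of length $n$, indexed by $\tau\in\R^n$ and equal to $\bar u$ at $\tau=0$, for which the reached state $x_n=\cR(\tau)$ satisfies $\D\cR(0)=I$. By observability, there is a linear function $\cO(x)\in\R^n$ of the first $n$ outputs, produced from the state $x$ under the input $\bar u$, with $\D\cO(\bar x)=I$. Define $\cR_\M$ and $\cO_\M$ for the model, using the same inputs and the same linear function. The three maps
\begin{equation}\label{eq:three}
h(\cR(\tau);\bar\theta),\quad \cO(\cR(\tau)),\quad \cO\big(F(\cR(\tau),u)\big)
\end{equation}
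are obtained from $Z$ by fixed affine substitutions and linear combinations. They therefore equal their counterparts for $\M$.

The second equality gives $\D\cO_\M(\widehat x)\,\D\cR_\M(0)=I$, so $\cO_\M$ and $\cR_\M$ are local diffeomorphisms. Put $\Psi\doteq\cR_\M\circ\cR^{-1}$. The first equality becomes \eqref{eq:fc}, and the second becomes $\cO=\cO_\M\circ\Psi$. The third then reads
\[
\cO_\M\big(\Psi(F(x,u))\big)=\cO_\M\big(F_\M(\Psi(x),u)\big),
\]
and local injectivity of $\cO_\M$ gives \eqref{eq:conj}. \hfill$\blacksquare$

Suppose that a model leaves its $i$-th equation uncorrected. By \eqref{eq:conj}, the function $\Psi_i$ of the next true state responds to the input as the physics prescribes, and such responses form a finite-dimensional family. The next lemma shows that $\Psi_i$ cannot then involve a state whose equation is wrong. The difficulty is that $\Psi_i$ is an arbitrary function, which may be chosen after $\Delta$. We avoid it by comparing many transitions into the same state, all of which see the same Taylor coefficients of $\Psi_i$.

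\begin{lemma}[rigidity]\label{lem:rigid}
Let $\varphi(t;\zeta)$ be smooth for $\zeta$ in an open subset of $\R^{n_\zeta}$ and $t$ near $0$. Put
\[
Q\doteq n+m+n_\zeta+1,\qquad P\doteq\tbinom{n+Q}{n},
\]
and let $L\ge P(Q+1)+2$. For almost every $g$ in \eqref{eq:generic}, the following holds for each $j\in S$.

Let $\xi_1,\dots,\xi_P$ be points near $\bar\xi$ with a common image $y=F(\xi_\nu)$, such that the numbers $t_\nu\doteq a_j(\xi_\nu-\bar\xi)$ are distinct and nonzero. Let $\chi$ be a smooth scalar function near $y$. If there are $\zeta_1,\dots,\zeta_P$ with
\begin{equation}\label{eq:jets}
\partial_{w_j}^q(\chi\circ F)(\xi_\nu)=\partial_t^q\varphi(0;\zeta_\nu)
\end{equation}
for all $q\in[1,Q]$ and $\nu\in[1,P]$, then $\partial_j\chi(y)=0$.
\end{lemma}
\noindent\textit{Proof.}\quad
Fix $j$. Let $\gamma\in\R^{P-1}$ collect the partial derivatives of $\chi$ at $y$ of orders $1$ to $Q$, and let $\gamma_j$ be the entry $\partial_j\chi(y)$. By the chain rule, the left side of \eqref{eq:jets} is a universal polynomial in $\gamma$ and in $\partial_{w_j}^lF(\xi_\nu)$, $l\in[1,q]$. It has the form
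\begin{equation}\label{eq:triangular}
\gamma_j\,a_j(w_j)^q\,g_j^{(q)}(t_\nu)+R_{q\nu},
\end{equation}
where $R_{q\nu}$ depends on $g_j$ only through $g_j^{(l)}(t_\nu)$, $l\in[1,q-1]$.

Now drop the requirement of a common image, and regard \eqref{eq:jets} as $PQ$ smooth equations in the independent variables
\[
(g,\gamma,\xi_1,\dots,\xi_P,\zeta_1,\dots,\zeta_P).
\]
Restrict them to the open set where $\gamma_j\ne0$ and the $t_\nu$ are distinct and nonzero. By Hermite interpolation, the linear map $g_j\mapsto(g_j^{(q)}(t_\nu))_{q,\nu}$ sends $\cG_0$ onto $\R^{PQ}$. By \eqref{eq:triangular}, the Jacobian of the equations with respect to these $PQ$ numbers is triangular with nonzero diagonal. The equations therefore define a submersion, and their solutions form a manifold of dimension
\begin{multline*}
\dim\cG_0^S+(P-1)+P(n+m+n_\zeta)-PQ\\=\dim\cG_0^S-1.
\end{multline*}
Its projection to $\cG_0^S$ has measure zero. Every $g$ for which the conclusion fails at the index $j$ lies in this projection. \hfill$\blacksquare$

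\subsection{Main result}
\begin{theorem}[characterization of feasible pairs]\label{thm:main}
Let Assumption~\ref{ass:op} hold, in Setting I or II. For generic $\Delta$, a pair $(\theta,S')$ is feasible if and only if it is a feedback factor of $(\bar\theta,S)$. Moreover, every exact model is related to the system by \eqref{eq:conj} through a map $\Psi$ that satisfies \eqref{eq:factor}. The ``if'' part holds for every $\Delta$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. One exceptional set of perturbations serves all models at once, and the required dimension $L$ depends only on $n$, $m$ and $n_\theta$.

The rows of $\D\Psi$ are independent, so \eqref{eq:fa} forces $|K'|\le|K|$. Since $(\bar\theta,S)$ is itself feasible, the noise-free part of Problem~\ref{prob} has the following answer.

\begin{corollary}[maximum sparsity recovery]\label{cor:sparse}
Under Assumption~\ref{ass:op} and for generic $\Delta$, every exact model corrects at least $s$ equations, and the set of maximally sparse pairs is $\cE$. A function of $(\theta,S')$ takes its true value on all the sparsest exact models if and only if it is constant on $\cE$.
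\end{corollary}

\begin{remark}[sensors and hidden states]
No relation between $s$ and $p$ is required. By \eqref{eq:fa}, a sparsest exact model also reproduces the states $x_K$ of the correct equations, measured or not, up to a change of coordinates among those states alone.
\end{remark}

\begin{remark}[larger signals]
A pair excluded by Theorem~\ref{thm:main} is excluded by arbitrarily small inputs of length $2n$. A feedback factor reproduces the outputs over any horizon, as long as the trajectory stays where $\Psi$ is a diffeomorphism satisfying \eqref{eq:factor}. Larger signals may exclude further pairs if $\Psi$ does not extend.
\end{remark}

\section{Linear physical models}\label{sec:linear}
In this section we work in Setting I, with $\bar\xi=0$ and
\[
f=A(\theta)x+B(\theta)u,\qquad h=C(\theta)x.
\]
The discrepancy remains nonlinear. Differentiating \eqref{eq:factor} at the origin gives, for $U=\D\Psi(0)$ and $Y=\D\psi(0)$,
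\begin{equation}\label{eq:lin}
\begin{aligned}
E_{K'}^\top U&=YE_K^\top,& YA_K(\bar\theta)&=A_{K'}(\theta)U,\\
C(\theta)U&=C(\bar\theta),& YB_K(\bar\theta)&=B_{K'}(\theta).
\end{aligned}
\end{equation}
Conversely, a solution with $U$ invertible gives \eqref{eq:factor} on the whole space, with $\Psi(x)=Ux$. A pair is thus a feedback factor exactly when the linear equations \eqref{eq:lin} have such a solution.

Order the states so that $K$ comes first. Let $\mathbb V$ be the space of triples $H=(A_K,B_K,C)$, and let $\mathbb G$ be the group of invertible matrices $U=\left[\begin{smallmatrix}Y&0\\ *&*\end{smallmatrix}\right]$ with $Y$ of size $n-s$. It acts on $\mathbb V$ by
\[
U\cdot H\doteq(YA_KU^{-1},\,YB_K,\,CU^{-1}).
\]
The codimension of a generic orbit is the number of independent feedback invariants. To state it, split $n$ into $s+m$ nonnegative integers $\alpha_i$ that differ by at most one. If $s>p$, split $n-s$ in the same way into $s-p$ integers $\beta_j$. Define
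\begin{equation}\label{eq:kappa}
\kappa\doteq(m+p)n-s(s+m)+\sum_{i,j}\max\{\alpha_i-\beta_j,0\},
\end{equation}
where the sum is omitted if $s\le p$.

\begin{theorem}[number of surviving parameters]\label{thm:linear}
Let $1\le s\le n-m$ and $p\le n$. The orbit of almost every $H\in\mathbb V$ has codimension $\kappa$. Moreover, fix an interior point $\bar\theta$ of $\Theta$. For almost every affine map $\theta\mapsto(A(\theta),B(\theta),C(\theta))$:
\begin{enumerate}[i)]
\item if $n_\theta<\kappa$, then $\cE=\{(\bar\theta,S)\}$;
\item if $n_\theta>\kappa$, then $(\theta,S)\in\cE$ for all $\theta$ in a manifold of dimension $n_\theta-\kappa$ through $\bar\theta$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:linear} contains the proof. In case i), under the hypotheses of Corollary~\ref{cor:sparse}, every sparsest exact model has the true parameters and corrects the true equations.

\begin{remark}[functions versus signals]
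Suppose that $s\ge p$ and that the discrepancy is treated as a free signal. Every pair with $\operatorname{rank}C(\theta)E_{S'}=p$ then reproduces every output sequence, so none of these pairs can be excluded. In contrast, for $n=50$, $m=p=1$ and $s=8$, formula \eqref{eq:kappa} gives $\kappa=28$. Generically, the eight wrong equations and up to $27$ parameters are then determined.
\end{remark}

\begin{remark}[dependence on $s$]
The count is not monotone. In the same example, $\kappa=10$ for $s=9$ and $\kappa=20$ for $s=10$. The reason is that a generic discrepancy marks the subspace in which it acts, and this mark carries information. For $m=p=1$ and $n/2<s<n$, one has $\kappa=0$.
\end{remark}

\section{Estimation error bound}\label{sec:rate}
We return to nonlinear physics, in either setting, and show that a multi-step cost recovers what Corollary~\ref{cor:sparse} allows.

\begin{assumption}[model class and data]\label{ass:data}~
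\begin{enumerate}[i)]
\item The functions $f$ and $h$ are smooth on the whole space, and $\Theta$ and $\mathcal X\subset\R^n$ are compact. The class $\mathfrak M$ consists of the models with $\widehat x\in\mathcal X$ whose black model is defined everywhere and has derivatives of each order $r\ge0$ bounded by a given constant $c_r$. The system belongs to $\mathfrak M$.
\item There are $N$ independent, identically distributed runs from rest, with measurements $\widetilde{\mathbf z}^{(i)}=Z(\mathbf u^{(i)})+\eta^{(i)}$. The inputs $\mathbf u^{(i)}$ are known, and are uniform on a fixed cube centered at the constant input $\bar u$. The noise is independent of the inputs and, for some $\sigma$, satisfies $\mathbb E\exp(e^\top\eta^{(i)})\le\exp(\sigma^2\|e\|^2/2)$ for all vectors $e$.
\end{enumerate}
\end{assumption}

Consider the penalized multi-step cost
\begin{equation}\label{eq:cost}
\mathcal C_N(\M)\doteq\frac1N\sum_{i=1}^N\big\|\widetilde{\mathbf z}^{(i)}-Z_\M(\mathbf u^{(i)})\big\|^2+\frac{|S'|}{\sqrt N}.
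\end{equation}
Let $\M^\star=(\theta^\star,S^\star,\delta^\star,\widehat x^\star)$ be any model in $\mathfrak M$ whose cost does not exceed that of the system. A global minimizer qualifies, over $\mathfrak M$ or over any subclass that contains the system.

\begin{theorem}[estimation up to feedback]\label{thm:rate}
Let Assumptions~\ref{ass:op} and~\ref{ass:data} hold. For generic $\Delta$ and every $\varepsilon>0$, the following statements hold with probability tending to one as $N\to\infty$.
\begin{enumerate}[i)]
\item We have $|S^\star|=s$, and there is $(\theta,S^\star)\in\cE$ with $\|\theta^\star-\theta\|\le\varepsilon$.
\item Suppose also that $F$ is analytic near $\bar\xi$, and that $t\mapsto f(\xi+tw(v;\theta);\theta)$ is a polynomial of degree at most $q_0$ for all $\xi$, $v$ and $\theta$. Fix $r\ge1$. There is a local diffeomorphism $\Psi$, with $\Psi(\bar x)=\widehat x^\star$, that satisfies \eqref{eq:fa} exactly for the pair $(\theta^\star,S^\star)$. In the other identities of \eqref{eq:factor}, the Taylor coefficients of the two sides at the operating point, up to order $r$, differ by at most
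\[
N^{-1/2+\varepsilon}.
\]
The norm of $\D\Psi(\bar x)^{-1}$ and the Taylor coefficients of $\Psi$ up to order $r$ are bounded by a constant independent of $N$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:rate} contains the proofs of this theorem and of the next corollary. In part ii), the required $L$ also depends on $q_0$. In Setting I, the polynomial condition holds for every input-affine physical model, whatever its dependence on the state.

\begin{corollary}[parametric error bound]\label{cor:rate}
Consider linear physics as in Theorem~\ref{thm:linear}, with $n_\theta<\kappa$. For almost every affine parametrization, the following holds under Assumptions~\ref{ass:op} and~\ref{ass:data}. If $\Delta$ is generic and analytic near the origin, then for every $\varepsilon>0$, with probability tending to one,
\[
S^\star=S,\qquad\|\theta^\star-\bar\theta\|\le N^{-1/2+\varepsilon}.
\]
\end{corollary}

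The exponent is thus arbitrarily close to that of a regular model with no discrepancy, although the black model itself need not be identifiable.

\section{Examples}\label{sec:examples}
\subsection{An exceptional discrepancy: delay chain}\label{sec:chain}
In Setting I, consider the following system at the origin, with $S=\{2\}$ and $g(0)=g'(0)=0$:
\[
x_1^+=u,\quad x_2^+=x_1+g(u),\quad x_3^+=x_2,\quad z=x_3.
\]
Here $x^+$ is the next state, and Assumption~\ref{ass:op} holds. In the coordinates $(x_1,x_2-g(x_1),x_3)$, the second equation is exact and the third has the discrepancy $g(x_1)$. Hence $S'=\{3\}$ is feasible.

It is not a feedback factor, because \eqref{eq:fa} and \eqref{eq:fc} would make all components of $\Psi$ independent of $x_2$. The conclusion of Theorem~\ref{thm:main} therefore fails for every such $g$. The form $a(\xi)=u$ is not admissible here, since the input can be read off the next state.

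\subsection{Cascaded tanks}
The discretized benchmark model used in \cite{donati} is
\[
\begin{aligned}
x_1^+&=x_1+T_s(k_4u-k_1\sqrt{x_1}),\\
x_2^+&=x_2+T_s(k_2\sqrt{x_1}-k_3\sqrt{x_2}),\qquad z=x_2,
\end{aligned}
\]
with positive parameters and levels. We work in Setting I, with $\bar u>0$, under Assumption~\ref{ass:op} and with a generic discrepancy.

\textit{Wrong lower tank, $S=\{2\}$.} For $S'=\{1\}$, condition \eqref{eq:fa} makes $\Psi_2$ a function of $x_1$, while \eqref{eq:fc} gives $\Psi_2=x_2$. This location is therefore excluded. For $S'=\{2\}$, differentiating \eqref{eq:fb} in $u$ gives $\psi(x_1)=cx_1+b$ with $c=k_4/\bar k_4$. What remains of \eqref{eq:fb} is
\[
c\,\bar k_1\sqrt{x_1}=k_1\sqrt{cx_1+b}.
\]
This holds on an interval if and only if $b=0$ and $k_1^2=c\,\bar k_1^2$. Hence
\[
\cE=\big\{(k,\{2\}):\ k_1^2/k_4=\bar k_1^2/\bar k_4\big\}.
\]
Exactly one combination of the parameters of the hidden tank survives, although the equation of the only measured state is completely unknown.

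\textit{Wrong upper tank, $S=\{1\}$.} For $S'=\{2\}$, only the right side of \eqref{eq:fb} depends on $u$, so this location is excluded. For $S'=\{1\}$ and any positive $k$, conditions \eqref{eq:factor} are solved by $\Psi_2=x_2$ and
\[
k_2\sqrt{\Psi_1}=\bar k_2\sqrt{x_1}+(k_3-\bar k_3)\sqrt{x_2}.
\]
At rest, the right side equals $k_3\sqrt{\bar x_2}>0$, so $\Psi$ is a local diffeomorphism. The location is recovered, but no parameter survives. Even $k_3$ is lost, although it multiplies a measured quantity in a correct equation.

\textit{Both equations corrected.} With $S'=\{1,2\}$, every $k$ is feasible, by taking $\Psi$ to be the identity. Estimates obtained in this configuration rely on the restriction to a dictionary or on the penalty.

\section{Conclusions and future works}\label{sec:concl}
Near a controllable and observable rest point, and for a generic discrepancy, the sparsest exact models determine the physics up to static feedback through the corrected equations, and no further. Whether a parameter keeps its meaning after augmentation is therefore a property of the physical equations, the set of wrong equations and the rest point. Under the assumptions of Section~\ref{sec:rate}, a penalized multi-step cost recovers this information at nearly the parametric rate.

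Several questions remain open. The black model here adds no states, and we do not treat continuous time, input noise or process noise. The constants in Theorem~\ref{thm:rate} are not explicit, and we give no algorithm for the global minimization of \eqref{eq:cost}. Finally, discrepancies that depend only on non-admissible variables call for a larger equivalence, which must include the time shift of Section~\ref{sec:chain}.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Feedback factors are feasible}
Let $\Psi$ satisfy \eqref{eq:factor}. Put $\widehat x\doteq\Psi(\bar x)$ and define $\delta$ near $(\widehat x,\bar u)$ by
\[
\delta(\Psi(x),u)\doteq\Psi_{S'}(F(x,u))-f_{S'}(\Psi(x),u;\theta).
\]
In Setting II, the derivative of the right side in $u$ vanishes by \eqref{eq:fd}, so $\delta$ depends on the state only. The rows $S'$ of \eqref{eq:conj} hold by construction. The rows $K'$ follow from \eqref{eq:fa} and \eqref{eq:fb}, because $F_K=f_K(\cdot;\bar\theta)$. Hence $\widehat x$ is a rest point and, for inputs near $\bar u$, the state of the model is $\Psi(x_k)$. By \eqref{eq:fc}, the model is exact.

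\subsection{Feasible pairs are feedback factors}
For $i\in[1,n]$ and $j\in S$, consider the family
\[
\varphi_{ij}(t;\zeta)\doteq f_i\big(\xi'+t\,w(v_j;\theta);\theta\big),\qquad\zeta=(\xi',\theta),
\]
for which $n_\zeta=n+m+n_\theta$. Take $g$ outside the finitely many null sets that Lemma~\ref{lem:rigid} gives for these families.

By controllability, $[A_*\ B_*]$ has rank $n$. By admissibility, the map $\xi\mapsto(F(\xi),a_j(\xi-\bar\xi))$ is then a submersion at $\bar\xi$. It has a smooth local right inverse $\Xi_j$, with $\Xi_j(\bar x,0)=\bar\xi$ and
\begin{equation}\label{eq:section}
F(\Xi_j(y,t))=y,\qquad a_j(\Xi_j(y,t)-\bar\xi)=t.
\end{equation}
If $F$ is analytic, $\Xi_j$ can be taken analytic.

Let $\M$ be exact, and take $\Psi$ from Lemma~\ref{lem:real}. In Setting II, differentiating \eqref{eq:conj} in $u$ gives $\D\Psi(F(\xi))B(\bar\theta)=B(\theta)$. By \eqref{eq:section}, this is \eqref{eq:fd}. Write $\Phi(x,u)\doteq(\Psi(x),u)$. In both settings, for $\xi$ near $\bar\xi$ and small $t$,
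\begin{equation}\label{eq:lines}
\Phi(\xi+tw_j)=\Phi(\xi)+t\,w(v_j;\theta).
\end{equation}
This is immediate in Setting I, and follows by integrating \eqref{eq:fd} in Setting II. For $i\in K'$, the $i$-th row of \eqref{eq:conj} contains no black model. It therefore gives
\begin{equation}\label{eq:response}
\Psi_i\big(F(\xi+tw_j)\big)=\varphi_{ij}\big(t;\Phi(\xi),\theta\big).
\end{equation}

Fix $y$ near $\bar x$, choose small, distinct, nonzero numbers $t_1,\dots,t_P$, and put $\xi_\nu=\Xi_j(y,t_\nu)$. By \eqref{eq:response}, equations \eqref{eq:jets} hold with $\chi=\Psi_i$ and $\zeta_\nu=(\Phi(\xi_\nu),\theta)$. Lemma~\ref{lem:rigid} yields $\partial_j\Psi_i(y)=0$. This holds for all $i\in K'$, all $j\in S$ and all $y$ in a box around $\bar x$, which proves \eqref{eq:fa}. The rows $K'$ of \eqref{eq:conj} now reduce to \eqref{eq:fb}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
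We use two classical facts. Let $L_a\doteq\lambda[I_a\ 0]-[0\ I_a]$ be the $a\times(a+1)$ Kronecker block.
\begin{enumerate}[(F1)]
\item Outside a proper algebraic set, a matrix pencil with more columns than rows is strictly equivalent to a direct sum of blocks $L_a$ whose indices differ by at most one \cite{demmel}.
\item If a connected complex algebraic group acts on an irreducible variety with no dense orbit, then there is a nonconstant invariant rational function \cite{rosenlicht}.
\end{enumerate}

\subsection{Codimension of a generic orbit}
We have $\dim\mathbb V=(n-s)(n+m)+pn$ and $\dim\mathbb G=(n-s)^2+sn$. Their difference is $(m+p)n-s(s+m)$. It remains to show that the stabilizer of a generic triple has dimension equal to the sum in \eqref{eq:kappa}.

Put $\pi\doteq E_K^\top$. The Lie algebra of the stabilizer is the space of pairs $(X,W)$ with
\[
(\lambda\pi-A_K)X=W(\lambda\pi-A_K)\quad\text{for all }\lambda,
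\]
together with $CX=0$ and $WB_K=0$. Generically, $B_K$, $C$ and $CE_S$ have full rank. Let the columns of $J$ be a basis of $\ker C$, and let the rows of $R$ be a basis of the left kernel of $B_K$. Then $X=J\widetilde X$ and $W=\widetilde WR$, and the equations become
\begin{equation}\label{eq:hom}
\mathcal P_2\widetilde X=\widetilde W\mathcal P_1,
\end{equation}
where $\mathcal P_1\doteq R(\lambda\pi-A_K)$ and $\mathcal P_2\doteq(\lambda\pi-A_K)J$.

The pencil $\mathcal P_1$ has size $(n-s-m)\times n$. Its leading matrix has full row rank, and $RA_K$ ranges over all matrices as $A_K$ does. All leading matrices of full row rank are equivalent, so (F1) applies for almost every $A_K$. The blocks of $\mathcal P_1$ are thus $L_{\alpha_i-1}$, $i\in[1,s+m]$.

The polynomial null vectors of $L_a$ are the polynomial multiples of $\ell_a\doteq(1,\lambda,\dots,\lambda^a)^\top$. By \eqref{eq:hom}, $\widetilde X$ maps null vectors of $\mathcal P_1$ to null vectors of $\mathcal P_2$. If $s\le p$, then $\pi J$ is injective, so $\mathcal P_2$ has no nonzero polynomial null vector. Hence $\widetilde X=0$, and then $W=0$.

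If $s>p$, then $\pi J$ has full row rank. As above, the blocks of $\mathcal P_2$ are $L_{\beta_j}$, $j\in[1,s-p]$. Equation \eqref{eq:hom} splits into equations $L_bX'=W'L_a$, one for each pair of blocks. A solution satisfies $X'\ell_a=\omega(\lambda)\ell_b$ for a polynomial $\omega$ of degree at most $a-b$, and $\omega$ determines $X'$ and $W'$. Conversely, each such $\omega$ gives a solution, formed by the two banded Toeplitz matrices of its coefficients. The solution space has dimension $\max\{a-b+1,0\}$. Summing over $a=\alpha_i-1$ and $b=\beta_j$ proves \eqref{eq:kappa}.

\subsection{Identifiability}
Write the parametrization as
\[
M(\theta)=M_0+\sum_l(\theta_l-\bar\theta_l)M_l,\qquad M=(A,B,C).
\]
For $|S'|=s$, let $H_{S'}(M)\in\mathbb V$ be the triple obtained after putting the states $K'$ first. The map $H_{S'}$ is linear and onto. By \eqref{eq:lin}, we have $(\theta,S')\in\cE$ if and only if
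\begin{equation}\label{eq:orbit}
H_{S'}(M(\theta))\in\mathbb G\cdot H_S(M_0).
\end{equation}
For almost every $M_0$, this orbit is an immersed manifold of codimension $\kappa$.

Let $n_\theta<\kappa$, and first consider $\theta\ne\bar\theta$. The left side of \eqref{eq:orbit} is then a submersion in $(M_l)_{l\ge1}$. Hence the solutions $((M_l)_{l\ge1},\theta)$, with $\theta\in\R^{n_\theta}\setminus\{\bar\theta\}$, form an immersed manifold of codimension $\kappa>n_\theta$. Its projection to $(M_l)_{l\ge1}$ has measure zero. The exceptional parametrizations form a semialgebraic set, which is null by Fubini's theorem.

Next consider $\theta=\bar\theta$ and $S'\ne S$. If $s<p$, then \eqref{eq:lin} implies that $CE_S$ and $CE_{S'}$ have the same range. This fails for almost every $C$, since any $s+1$ of its columns are independent.

If $s\ge p$, we use $\kappa\ge1$. The generic orbit dimension is the same over $\R$ and $\mathbb C$, so (F2) gives a nonconstant rational invariant $\mathcal I$ on $\mathbb V$. The matrices $C$ with $\operatorname{rank}CE_S=p$ form a single dense orbit, so $\mathcal I$ cannot depend on $C$ alone. It therefore depends on some row of $[A_K\ B_K]$. Since $\mathbb G$ contains the permutations of $K$, it depends on every row. Choose $i\in K'\setminus K$. Then $\mathcal I(H_{S'}(M_0))$ depends on the $i$-th row of $[A\ B]$, while $\mathcal I(H_S(M_0))$ does not. These two rational functions differ almost everywhere, so \eqref{eq:orbit} fails for almost every $M_0$. This proves i).

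If $n_\theta>\kappa$, then for almost every $(M_l)_{l\ge1}$ the map $\theta\mapsto H_S(M(\theta))$ is transversal at $\bar\theta$ to an embedded piece of the orbit. Near $\bar\theta$, the preimage of that piece is a manifold of dimension $n_\theta-\kappa$. This proves ii). \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}}\label{app:rate}
\subsection{Output error and part i)}
It suffices to consider $\varepsilon<1/2$. Put $\mu(\M)\doteq\mathbb E\|Z_\M(\mathbf u)-Z(\mathbf u)\|^2$. Over the horizon $T$, all trajectories of all models in $\mathfrak M$ stay in one compact set. Hence the maps $Z_\M$ have uniformly bounded derivatives of each order on the input cube. For fixed $S'$, they are Lipschitz in $\theta$, in $\widehat x$, and in $\delta$ with the supremum norm on a fixed cube.

A set of functions on a $d$-dimensional cube, with derivatives uniformly bounded up to order $r$, has a $1/N$-net in the supremum norm of log-cardinality $O(N^{d/r})$ \cite{kolmogorov}. Since $r$ is arbitrary, the family $\{Z_\M\}$ contains a $1/N$-net of log-cardinality $O(N^{\varepsilon/2})$.

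Fix $\M$, and let $e=Z_\M(\mathbf u)-Z(\mathbf u)$. The excess loss of one run is $\ell=\|e\|^2-2\eta^\top e$. Since $e$ is uniformly bounded, there is $\lambda>0$, independent of $\M$, with
\[
\mathbb E\exp(-\lambda\ell)\le\mathbb E\exp\big(-\tfrac34\lambda\|e\|^2\big)\le\exp\big(-\tfrac12\lambda\mu(\M)\big).
\]
By Markov's inequality, the average of $\ell$ over the runs is below $\mu(\M)/2-t$ with probability at most $\exp(-\lambda Nt)$. Take $t=N^{-1+\varepsilon}/2$ and a union bound over the net. Passing from the net to an arbitrary model changes both the average and $\mu$ by at most a constant times $N^{-1}(1+N^{-1}\sum_i\|\eta^{(i)}\|)$. Therefore, with probability tending to one,
\begin{equation}\label{eq:basic}
\tfrac12\mu(\M^\star)+N^{-1/2}(|S^\star|-s)\le N^{-1+\varepsilon}.
\end{equation}
On this event, $|S^\star|\le s$ and $\mu(\M^\star)\le2(n+1)N^{-1/2}$.

Now take any sequence of models in $\mathfrak M$ with $|S'|\le s$ and $\mu\to0$. By the Arzel\`a--Ascoli theorem, along a subsequence $S'$ is constant, $\theta$ and $\widehat x$ converge, and $\delta$ converges locally uniformly with all its derivatives. The limit is an exact model, and its pair lies in $\cE$ by Corollary~\ref{cor:sparse}. Hence every model with $|S'|\le s$ and sufficiently small $\mu$ satisfies the conclusion of i). This proves i).

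Since $|S^\star|=s$, inequality \eqref{eq:basic} improves to $\mu(\M^\star)\le2N^{-1+\varepsilon}$. Let $\mathrm{err}_r(\M)$ be the largest absolute value of a Taylor coefficient of $Z_\M-Z$, of order at most $r$, at the constant input. On a cube, the Gagliardo--Nirenberg inequality \cite{nirenberg} gives $\|e\|_{C^r}\le c\|e\|_{L^2}^{1-\varepsilon}\|e\|_{C^{r'}}^{\varepsilon}$ for $r'$ large enough. As $\varepsilon$ is arbitrary, for every $r$ and $\varepsilon>0$ we obtain
\begin{equation}\label{eq:taylor}
\mathrm{err}_r(\M^\star)\le N^{-1/2+\varepsilon}
\end{equation}
with probability tending to one.

\subsection{A linear identity}
We now turn Lemma~\ref{lem:rigid} into an identity that is stable under errors. Apply it to the family $\varphi(t;\zeta)=\sum_{l=1}^{q_0}\zeta_lt^l$, with the corresponding $P$ and $Q$, and exclude the resulting null set. Fix $j\in S$ and write $\mathbf t=(t_1,\dots,t_P)$. The numbers
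\[
\partial_{w_j}^q(\chi\circ F)(\Xi_j(y,t_\nu)),\quad q\in[q_0+1,Q],\ \nu\in[1,P],
\]
depend linearly on the vector $\gamma$ of derivatives of $\chi$ at $y$. Write them as $\Lambda(y,\mathbf t)\gamma$. The matrix $\Lambda$ is analytic on a connected neighborhood of $(\bar x,0)$.

Suppose that the $t_\nu$ are distinct and nonzero, and that $\Lambda\gamma=0$. Take a polynomial $\chi$ with derivatives $\gamma$ at $y$. It satisfies \eqref{eq:jets}, because the orders $q\le q_0$ can be matched by choosing $\zeta_\nu$. Hence $\gamma_j=0$. The functional $\gamma\mapsto\gamma_j$ therefore lies in the row space of $\Lambda$.

Choose a minor $b_0(y,\mathbf t)$ of $\Lambda$ that has maximal size among those not identically zero. Where $b_0\ne0$, the corresponding rows of $\Lambda$ span its row space. Cramer's rule then gives analytic functions $b_{q\nu}$ such that
\begin{multline}\label{eq:identity}
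b_0(y,\mathbf t)\,\partial_j\chi(y)\\
=\sum_{q>q_0,\ \nu}b_{q\nu}(y,\mathbf t)\,\partial_{w_j}^q(\chi\circ F)(\Xi_j(y,t_\nu))
\end{multline}
for every smooth $\chi$. The identity holds on a dense set of $(y,\mathbf t)$, and hence on the whole neighborhood by continuity. Its coefficients do not depend on any model.

The analytic function $b_0$ vanishes to a finite order $r_0\ge0$ at $(\bar x,0)$. Orders of vanishing add under multiplication. Thus multiplication by $b_0$ is a well-defined, injective linear map from Taylor polynomials of order $r$ to Taylor polynomials of order $r+r_0$. Consequently, the Taylor coefficients of $\partial_j\chi$ up to order $r$ are bounded by a constant times the largest coefficient of the right side of \eqref{eq:identity} up to order $r+r_0$.

\subsection{Proof of part ii)}
Consider the models in $\mathfrak M$ whose $\mathrm{err}_1$ is below a small fixed constant. For maps that depend on $\M$, write $G\approx G'$ if the following holds. For every $r$ there are $r'$ and $c$, independent of $\M$, such that the Taylor coefficients of $G-G'$ at the base point, up to order $r$, are at most $c\,\mathrm{err}_{r'}(\M)$ in absolute value.

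For maps with uniformly bounded Taylor coefficients, this relation is preserved by differentiation, integration from the base point, multiplication and composition with matching base points. Indeed, each resulting coefficient is a polynomial in finitely many of the original ones.

Repeat the proof of Lemma~\ref{lem:real}. The maps \eqref{eq:three} agree with their counterparts in the sense of $\approx$. In particular, $\D\cO_\M(\widehat x)\D\cR_\M(0)$ is close to $I$. Both factors are bounded, so both have bounded inverses. It follows that the local inverse of $\cO_\M$, the map $\Psi=\cR_\M\circ\cR^{-1}$ and its inverse all have uniformly bounded Taylor coefficients of each order. Hence \eqref{eq:fc} and \eqref{eq:conj} hold with $\approx$. The base points match because $\widehat x$ is a rest point.

The steps of Appendix~\ref{app:main} then give \eqref{eq:fd}, \eqref{eq:lines} and \eqref{eq:response} with $\approx$, the last two as functions of $(\xi,t)$. The right side of \eqref{eq:response} is a polynomial in $t$ of degree at most $q_0$. Therefore
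\[
\partial_{w_j}^q(\Psi_i\circ F)\approx0,\qquad q>q_0,\ i\in K',\ j\in S.
\]
By \eqref{eq:identity} and the division argument that follows it, $\partial_j\Psi_i\approx0$.

Define $\widetilde\Psi$ from $\Psi$ by freezing $x_S$ at $\bar x_S$ in the components $K'$. Then $\widetilde\Psi\approx\Psi$, and $\widetilde\Psi$ satisfies \eqref{eq:fa} exactly. It satisfies \eqref{eq:fc} and \eqref{eq:fd} with $\approx$, and the rows $K'$ of \eqref{eq:conj} give \eqref{eq:fb} with $\approx$. Its Jacobian at $\bar x$ has a bounded inverse once $\mathrm{err}_{r'}(\M)$ is small for a suitable fixed $r'$. Applying \eqref{eq:taylor} with $\varepsilon/2$ in place of $\varepsilon$ proves ii), with the map $\widetilde\Psi$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:rate}}
Write $H(\theta)\doteq H_S(M(\theta))$. By Theorems~\ref{thm:linear} and~\ref{thm:rate}, $\theta^\star\to\bar\theta$ in probability. With probability tending to one, we also have $S^\star=S$ and
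\[
\|H(\theta^\star)-U\cdot H(\bar\theta)\|\le cN^{-1/2+\varepsilon/2}
\]
for some $U$ in a fixed compact subset of $\mathbb G$. It suffices to show that
\[
\|\theta-\bar\theta\|\le c'\|H(\theta)-U\cdot H(\bar\theta)\|
\]
for all such $U$ and all $\theta$ near $\bar\theta$.

Otherwise, there are $\theta^{(k)}\to\bar\theta$, with $\theta^{(k)}\neq\bar\theta$, and $U_k\to U_\infty$ in $\mathbb G$ such that
\[
H(\theta^{(k)})=U_k\cdot H(\bar\theta)+o(\|\theta^{(k)}-\bar\theta\|).
\]
The limit $U_\infty$ fixes $H(\bar\theta)$, so we may replace $U_k$ by $U_kU_\infty^{-1}\to I$. The orbit map has constant rank, and sends a small neighborhood of $I$ onto an embedded submanifold. Along a subsequence, $(\theta^{(k)}-\bar\theta)/\|\theta^{(k)}-\bar\theta\|$ tends to a unit vector $\vartheta$. Then $\sum_l\vartheta_lH_S(M_l)$ is tangent to the orbit at $H(\bar\theta)$. This tangent space has codimension $\kappa>n_\theta$, so for almost every $(M_l)_{l\ge1}$ no such $\vartheta$ exists. \hfill$\blacksquare$

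\end{document}
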